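\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{\varphi}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\para}{par}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\begin{document}
\title{Global Stackelberg equilibrium seeking in generalized aggregative games in expected linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
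\maketitle

\begin{abstract}
We study a Stackelberg game whose $N$ followers play a linear-quadratic aggregative game with coupling constraints. We design a two-layer, semi-decentralized algorithm whose iterates are exact equilibria of the followers and whose cost converges linearly to the \emph{global} optimum of the leader. The only regularity condition is calmness, which is automatic when the leader's set is polyhedral. If the few coefficients common to all agents have bounded densities, then, for arbitrary followers, the expected number of subproblems per iteration depends neither on $N$ nor on the accuracy. The same bound holds for the expected number of calm local equilibria. For a quadratic leader with polyhedral constraints, an exact global equilibrium is found in $O(\log N)$ iterations and $O(N)$ expected arithmetic operations. The constants depend on the conditioning and grow at least exponentially with the dimensions.
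\end{abstract}

\section{Introduction}
Pricing the charge of electric vehicles and steering the demand of households are decision problems with two levels. An operator announces a signal, and many agents answer with an equilibrium of a game in which they share limited resources. The number $N$ of agents is large, whereas the dimensions of the signal, of the aggregate through which they interact and of the shared constraints do not grow with $N$. A solution method should exploit this disparity.

The leader faces a mathematical program with equilibrium constraints (MPEC) \cite{luo}, whose feasible set consists of many convex pieces. For aggregative followers with coupling constraints, Fabiani, Tajeddini, Kebriaei and Grammatico \cite{fabiani} relax the complementarity conditions as in \cite{scholtes} and apply sequential convex approximation. Their main result, \cite[Th.~1]{fabiani}, states convergence to a local Stackelberg equilibrium ($\ell$-SE) under a linear independence constraint qualification (LICQ), without a rate. Its proof yields limit points that are stationary for the relaxed problem, and these need not be equilibria of the followers (Remark~\ref{rem:relax}).

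Later methods avoid the relaxation error, but remain local. Gradient schemes for followers with a unique equilibrium are developed in \cite{grontas,maljkovic,jo}. In particular, \cite{grontas} reaches critical points at a cost per agent and iteration that is independent of $N$. For merely monotone followers, \cite{cianchi} finds stationary points after selecting one equilibrium. For general complementarity constraints, the methods in \cite{nurkanovic,birgin} reach B-stationary points. Global solutions are usually obtained by branching on the complementarity conditions \cite{fortuny}, which may take time exponential in $N$. In fixed dimension one can instead enumerate the regions on which all responses are affine, at a polynomial cost whose degree grows with the dimension. By a result of Froese \emph{et al.} \cite{froese}, this growth is unavoidable in the worst case under the exponential time hypothesis (\S\ref{sec:worst}).

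We show that this obstruction disappears when a fixed number of coefficients are random, namely a linear term in the leader's cost, an offset in the aggregate and the shared capacities. The followers themselves remain arbitrary. Our contributions are the following:
\begin{itemize}
\item We rewrite the game exactly in the space of the signals broadcast to the followers, and derive an optimality condition that needs neither LICQ nor monotonicity (\S II);
\item We give a two-layer algorithm that converges linearly to a global Stackelberg equilibrium (SE), and prove that it keeps a bounded expected number of subproblems, uniformly in $N$ and in the iteration (\S III-A, \S III-B);
\item For a quadratic leader with polyhedral constraints, we obtain an exact SE in $O(N)$ expected operations, which is the order needed to read the data (\S III-C);
\item We show that the constants are independent of the fleet size in the charging problem of \cite{fabiani}, and that the bound on the subproblems fails without randomness (\S IV).
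\end{itemize}
Several ideas are borrowed. The probabilistic model is that of smoothed analysis \cite{spielman}, applied to low-rank nonconvex minimization in \cite{kelner}. Discarding regions with no stationary point is classical in interval optimization \cite{hansen}, and linear time by pruning in fixed dimension goes back to \cite{megiddo}. Our subdivision adapts Chazelle's hierarchical cuttings \cite{chazelle}. What we add is a weighted form of his counting argument, which tolerates followers with coinciding breakpoints (Lemma~\ref{lem:cut}), and the fact that the same weight bounds the probability that a region survives (Lemma~\ref{lem:prob}).

\subsection*{Notation}
We write $\avg(a_i)\coloneqq\frac1N\sum_{i=1}^N a_i$ for vectors, matrices or sets, and $\col$ for stacking. The norm $\|\cdot\|$ is Euclidean, $\B$ is the cube $[-1,1]^j$ of the appropriate dimension, and $\vol$ is the Lebesgue measure. For a closed convex set $\mc Y$, $\Pi_{\mc Y}$ is the projection and $\mathrm N_{\mc Y}$ the normal cone. A hyperplane $H$ has a normal $a_H$ with $\|a_H\|_\infty=1$. It \emph{crosses} a set $\Delta$ if it meets $\Delta$ without containing it, and $\cross(\Delta)$ is the set of such hyperplanes. Empty determinants equal $1$.

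\section{Mathematical setup}
\subsection{Stackelberg game}
The leader chooses $y\in\mc Y_0\subseteq\R^{n_0}$. Follower $i\in\mc I\coloneqq\{1,\dots,N\}$ chooses $x_i\in\mc X_i\coloneqq\{x_i\in\R^{n_i}\mid F_ix_i\le g_i\}$, where $F_i$ has at most $p$ rows, and solves
\begin{equation}\label{eq:follower}
\min_{x_i\in\mc X_i}\ J_i(y,x_i,\bx_{-i})\quad\text{s.t.}\quad \avg(A_jx_j)\le b,
\end{equation}
with $b\in\R^m$ and $J_i$ convex in $x_i$. Let $\Theta(b)$ be the set of profiles $\bx=\col(x_1,\dots,x_N)$ that satisfy all constraints. The variational generalized Nash equilibria (v-GNE) form the set
\[
\mc S(y)\coloneqq\{\bx\in\Theta(b)\mid \avg\big((x_i'-x_i)^\top\nabla_{x_i}J_i(y,\bx)\big)\ge0\ \ \forall\bx'\in\Theta(b)\},
\]
and the leader solves
\begin{equation}\label{eq:leader}
J_0^*\coloneqq\inf\{J_0(y,\bx)\mid y\in\mc Y_0,\ \bx\in\mc S(y)\}.
\end{equation}

\begin{standing}
The sets $\mc X_i$ are nonempty, and $\mc Y_0$ is a nonempty closed convex set.
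\end{standing}

\begin{definition}[\cite{fabiani}]
An $\ell$-SE is a local minimizer of \eqref{eq:leader}, and an SE is a global one.
\end{definition}

An SE exists whenever \eqref{eq:leader} is feasible and $J_0$ is coercive.

\begin{remark}\label{rem:relax}
A fixed relaxation need not produce an $\ell$-SE. Let $N=1$, $m=0$, $\mc Y_0=[1,2]$, $\mc X_1=[0,\infty)$, $J_1=x^2/2+xy$ and $J_0=y\sqrt{1+(x-1)^2}$. Then $\mc S(y)=\{0\}$, while the relaxed problem of \cite{fabiani} only asks for $x\ge0$ and $x(x+y)\le\theta$, with $\theta>0$. At $x=0$, increasing $x$ is feasible and lowers $J_0$ to first order. Hence no stationary point of the relaxed problem is feasible for \eqref{eq:leader}.
\end{remark}

\subsection{Aggregative game formulation}
\begin{standing}\label{ass:agg}
There is an aggregate $z\in\R^q$, $q\ge1$, such that
\begin{equation}\label{eq:agg}
\begin{aligned}
z&=u+D_0y+\avg(D_ix_i),\\
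\nabla_{x_i}J_i&=Q_ix_i+B_iz+c_i,\qquad Q_i+Q_i^\top\succ0,\\
J_0&=\avg(f_i(y,x_i))+v^\top\col(y,z).
\end{aligned}
\end{equation}
Each $f_i$ is continuously differentiable, and $\nabla f_i$ is Lipschitz on bounded subsets of $\mc Y_0\times\mc X_i$.
\end{standing}

Every game in \cite[\S II-B]{fabiani} has this form. Indeed, one can take $Q_i=I$, let $z$ be the pseudo-gradient minus $\bx$, and set $v=0$ and $f_i=f_0(y)+Nf_{0,i}(x_i)^\top y$ in the notation used there. Our complexity bounds are of interest when $q$ can be kept fixed as $N$ grows, as in \S IV. We call $(v,u,b)$ the \emph{common data}. They consist of $n_0+2q+m$ numbers.

We regard $J_0$ as a function of $\bp\coloneqq(y,z,\bx)$, and denote by $\mc G(u,b)$ the set of triples that are feasible for \eqref{eq:leader}. Since $\Theta(b)$ is polyhedral, $\bx\in\mc S(y)$ if and only if some $\lambda\in\R^m$ satisfies \cite{facchinei}
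\begin{equation}\label{eq:kkt}
\begin{aligned}
&0\in Q_ix_i+B_iz+c_i+A_i^\top\lambda+\mathrm N_{\mc X_i}(x_i),\quad\forall i\in\mc I,\\
&0\le\lambda\perp b-\avg(A_ix_i)\ge0 .
\end{aligned}
\end{equation}
In place of LICQ we use a quantified version of Clarke's calmness \cite{clarke}.

\begin{definition}\label{def:calm}
An $\ell$-SE $\bp^*$ is \emph{$R$-calm} if it has a multiplier $\lambda^*$ with $\col(y^*,z^*,\lambda^*)\in R\B$, and
\begin{equation}\label{eq:calm}
J_0(\bp)+R\,\|(u',b')-(u,b)\|\ge J_0(\bp^*)
\end{equation}
for all $(\bp,u',b')$ close enough to $(\bp^*,u,b)$ with $\bp\in\mc G(u',b')$.
\end{definition}

\begin{lemma}\label{lem:calm}
If $\mc Y_0$ is polyhedral, every $\ell$-SE is $R$-calm for all large $R$. For general $\mc Y_0$, the same holds for all $(u,b)$ outside a null set.
\end{lemma}
\begin{proof}
Fix which local and coupling constraints hold with equality, set the other multipliers to zero, and project out the multipliers. This writes $\{(\bp,u',b')\mid\bp\in\mc G(u',b')\}$ as a finite union of sets $\mc C$, each a polyhedron intersected with $\{y\in\mc Y_0\}$. Near $(\bp^*,u,b)$, only the sets $\mc C$ containing this point matter. Their nearby points satisfy
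\[
\mathrm{dist}(\bp,\mc G(u,b))\le c\,\|(u',b')-(u,b)\|
\]
for some $c$. For polyhedral $\mc C$ this is Hoffman's bound \cite{hoffman}. For closed convex $\mc C$ it is the Robinson--Ursescu theorem \cite[\S5B]{dontchev}, provided that $(u,b)$ is interior to the projection of $\mc C$. The boundaries of these convex projections form a null set. Since $J_0$ is locally Lipschitz and $\bp^*$ is a local minimizer on $\mc G(u,b)$, \eqref{eq:calm} follows.
\end{proof}

From now on, $R\ge1$ is a design parameter such that $\mc Y\coloneqq\mc Y_0\cap R\B$ is nonempty. We fix $L\ge1$ with the following properties:
\begin{itemize}
\item $v$, $D_0$ and all $Q_i,B_i,A_i,D_i$ have norm at most $L$, and $e^\top Q_ie\ge\|e\|^2/L$ for all $e$;
\item $\nabla f_i$ is bounded by $L$ and $L$-Lipschitz on the convex hull of the pairs $(y,x_i)$ such that $y\in\mc Y$ and $x_i$ solves the first line of \eqref{eq:kkt} for some $(z,\lambda)\in R\B$.
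\end{itemize}
These pairs form a compact set, so $L$ exists. A constant is \emph{structural} if it depends only on $R,L,n_0,q,m,p$ and $\max_in_i$. The symbols $C$ and $O(\cdot)$ always refer to structural constants.

\subsection{Exact reduction to the space of signals}
Fix a guess $\mc A\subseteq\{1,\dots,m\}$ of the active coupling constraints, and set the other multipliers to zero. We mostly omit $\mc A$ from the notation. The followers then react to the \emph{signal}
\[
w\coloneqq\col(z,\lambda_{\mc A})\in\R^d,\qquad d\coloneqq q+|\mc A|.
\]
Let $A_i^{\mc A}$ collect the rows of $A_i$ in $\mc A$, and let $E_i\coloneqq[B_i\ \ (A_i^{\mc A})^\top]$. By strong monotonicity, the inclusion $0\in Q_ix_i+E_iw+c_i+\mathrm N_{\mc X_i}(x_i)$ has a unique solution $\chi_i(w)$, which is $O(1)$-Lipschitz in $w$. Part (i) of the next lemma is standard in parametric programming \cite{bemporad}. A \emph{chamber} of a finite set of hyperplanes is a connected component of the complement of their union.

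\begin{lemma}\label{lem:resp}
From its own data, follower $i$ can compute a set $\mc H_i$ of at most $p2^p+m$ hyperplanes of $\R^d$, which includes $\{\lambda_j=0\}$ for all $j\in\mc A$, such that:
\begin{itemize}
\item[(i)] On the closure of each chamber of $\mc H_i$, $\chi_i$ is affine with Jacobian $K_i=-P_iE_i$, where $\|P_i^\top r\|^2\le L\,r^\top P_ir$ for all $r$. We call $K_i$ a \emph{slope} at every point of this closure.
\item[(ii)] For every slope $K_i$ at $w$, the directional derivative satisfies
\[
\|\chi_i'(w;e)-K_ie\|\le C\textstyle\sum_{H\in\mc H_i,\,H\ni w}|a_H^\top e| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Impose a linearly independent set of rows of $F_i$ as equalities, and drop the others. The solution and its multipliers are affine in $w$. The solution has Jacobian $-P_iE_i$ with $P_i=T(T^\top Q_iT)^{-1}T^\top$, where $T$ is a basis of the kernel of those rows. It equals $\chi_i(w)$ whenever the multipliers and the remaining slacks, at most $p$ affine functions, are nonnegative. By Carath\'eodory's theorem, every $w$ is covered by some set of rows. Let $\mc H_i$ contain the zero sets of all the nonconstant functions so obtained, and the hyperplanes $\{\lambda_j=0\}$. A set of rows that covers one point of a chamber then covers its closure. Finally, $P_iQ_i^\top P_i^\top=P_i$ gives the inequality, and hence $\|P_i\|\le L$.

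(ii) We have $\chi_i'(w;e)=K_i'e$ for some slope $K_i'$ at $w$. Join the chambers of $K_i$ and $K_i'$ by a generic segment close to $w$. It crosses only hyperplanes through $w$, one at a time and at most once each. By continuity of $\chi_i$, the jump of the Jacobian across $H$ has the form $ra_H^\top$, with $\|r\|=O(1)$. Summing the jumps proves the claim.
\end{proof}

For $\omega\coloneqq\col(y,w)$, let $\bp(\omega)\coloneqq(y,z,(\chi_i(w))_{i\in\mc I})$ and
\begin{align*}
f(\omega)&\coloneqq\avg(f_i(y,\chi_i(w))),\\
G(\omega)&\coloneqq\col\big(z-D_0y-\avg(D_i\chi_i(w)),\ \avg(A_i^{\mc A}\chi_i(w))\big).
\end{align*}
Set $\hat v\coloneqq\col(v,0)\in\R^{n_0+d}$ and $\beta\coloneqq\col(u,b_{\mc A})$. Then $J_0(\bp(\omega))=f(\omega)+\hat v^\top\omega$. By \eqref{eq:kkt}, $\bp(\omega)\in\mc G(u,b)$ whenever
\begin{equation}\label{eq:feas}
y\in\mc Y_0,\quad\lambda_{\mc A}\ge0,\quad G(\omega)=\beta,\quad\avg(A_i\chi_i(w))\le b,
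\end{equation}
and every feasible triple arises in this way for some $\mc A$. Note that $f$, $G$ and the sets $\mc H_i$ do not depend on the common data.

A choice of slopes at $w$ defines a formal gradient of $f$ and a formal Jacobian of $G$ at $\omega$:
\begin{equation}\label{eq:lin}
\begin{aligned}
\xi&\coloneqq\avg\big(\col(\nabla_yf_i,\,K_i^\top\nabla_{x_i}f_i)\big),\\
M&\coloneqq\begin{bmatrix}-D_0&[I\ \ 0]-\avg(D_iK_i)\\0&\avg(A_i^{\mc A}K_i)\end{bmatrix}.
\end{aligned}
\end{equation}
The kinks along a set $\Delta\subseteq\R^d$ are summarized by the zonotope
\[
Z(\Delta)\coloneqq\avg\Big(\textstyle\sum_{H\in\mc H_i,\,H\supseteq\Delta}[-a_H,a_H]\Big).
\]

\begin{lemma}\label{lem:mult}
Let $\bp^*$ be an $R$-calm $\ell$-SE, $\mc A$ its set of active coupling constraints, and $\omega^*=\col(y^*,z^*,\lambda^*_{\mc A})$. Let $\xi^*$ and $M^*$ be given by any slopes at $w^*$. Then some $\nu^*\in\mathrm N_{\mc Y}(y^*)$ satisfies
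\begin{equation}\label{eq:mult}
\xi^*+\hat v+\col(\nu^*,0)\in C\big(M^{*\top}\B+\{0\}\times Z(\{w^*\})\big).
\end{equation}
The same $\nu^*$ can be used for all choices of slopes, and $\eta^*\coloneqq y^*+\nu^*\in R'\B$ for a structural $R'\ge R$.
\end{lemma}
\begin{proof}
Let $\mc T$ be the convex cone of directions whose $y$-part is a nonnegative multiple of a vector in $\mc Y-y^*$, and whose $\lambda_j$-entry vanishes whenever $\lambda_j^*=0$. For $e\in\mc T$ and small $t>0$, the constraints outside $\mc A$ remain slack at $\omega^*+te$. This point therefore satisfies \eqref{eq:feas} with $\beta$ replaced by $G(\omega^*+te)$. We apply \eqref{eq:calm}, divide by $t$ and let $t\to0$. By Lemma~\ref{lem:resp}(ii),
\[
(\xi^*+\hat v)^\top e+R\|M^*e\|+C\avg\Big(\textstyle\sum_{H\in\mc H_i,\,H\ni w^*}|a_H^\top e_w|\Big)\ge0,
\]
where $e_w$ is the $w$-part of $e$. Thus the support function of the compact convex set
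$\mc K\coloneqq\xi^*+\hat v+C(M^{*\top}\B+\{0\}\times Z(\{w^*\}))$
is nonnegative on $\cl\mc T$. By separation, $-\mc K$ meets the polar cone of $\mc T$.

A common point has norm $O(1)$. Its $y$-part is a vector $\nu^*\in\mathrm N_{\mc Y}(y^*)$. Its $w$-part is supported on the entries with $\lambda_j^*=0$, so it lies in $C\,Z(\{w^*\})$, because $\{\lambda_j=0\}$ belongs to every $\mc H_i$. The sets involved are symmetric, and \eqref{eq:mult} follows.

Finally, by the jump formula in the proof of Lemma~\ref{lem:resp}(ii), changing the slopes changes $\xi^*$ and each vector $M^{*\top}r$, $r\in\B$, by an element of $\{0\}\times C\,Z(\{w^*\})$. Hence the same $\nu^*$ works after enlarging $C$.
\end{proof}

\section{Global Stackelberg equilibrium seeking\\ via hierarchical cuttings}
\subsection{A two-layer algorithm}
The outer layer subdivides the space of signals and discards the regions in which \eqref{eq:feas} or \eqref{eq:mult} cannot hold. The inner layer collects the averages needed for this decision. The regions must be small, and must also be crossed by the hyperplanes of few followers. One measure enforces both requirements.

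For each $\mc A$, give mass $1/N$ to every $H\in\mc H_i$, $i\in\mc I$, counted with multiplicity. For $j=1,\dots,d$, add the Lebesgue measure on the family $\{w_j=t\}$, $t\in[-R,R]$. The total mass is at most $\Lambda\coloneqq p2^p+m+2R(q+m)$. Let $\pi$ be the probability measure obtained by normalization.

A \emph{cell} is a relatively open simplex of any dimension. Given integers $\rho\ge2$ and $s$, let $h_k\coloneqq\rho^{-k}$. We build nested partitions $\mc D_k$ of $[-R,R]^q\times[0,R]^{|\mc A|}$ into cells such that
\begin{equation}\label{eq:cross}
\pi(\cross(\Delta))\le h_k,\qquad\forall\Delta\in\mc D_k.
\end{equation}
The partition $\mc D_0$ comes from a fixed triangulation. A cell $\Delta\in\mc D_k$ is refined by the following \emph{trial}:
\begin{enumerate}
\item Make $s$ independent draws. With probability $\pi(\cross(\Delta))/h_k$, a draw returns a hyperplane with law $\pi(\cdot\mid\cross(\Delta))$. Otherwise it returns nothing.
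\item The drawn hyperplanes and the facets of $\Delta$ cut $\cl\Delta$ into relatively open polytopes, called \emph{faces}. Form the barycentric subdivision, which has one cell for every chain of incident faces, spanned by their centroids. The \emph{children} of $\Delta$ are the cells contained in $\Delta$.
\end{enumerate}
The trial is repeated until all children satisfy \eqref{eq:cross} at level $k+1$. The hierarchy is independent of the common data, and the algorithm generates only the part that it visits.

Follower $i$ is \emph{settled} on $\Delta$ if no hyperplane of $\mc H_i$ crosses $\Delta$. In that case, a slope at one point of $\Delta$ is a slope at all of them, and $\chi_i$ is affine on $\cl\Delta$. By \eqref{eq:cross}, every $\Delta\in\mc D_k$ satisfies
\begin{equation}\label{eq:small}
\mathrm{diam}(\Delta)\le\Lambda h_k,\qquad\avg\big(|\mc H_i\cap\cross(\Delta)|\big)\le\Lambda h_k .
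\end{equation}
In particular, all followers are settled from level $k_0=O(1+\log N)$ on, where $k_0$ is the least $k$ with $\Lambda h_k<1/N$.

For the leader, we subdivide the variable $\eta$, which encodes both $y=\Pi_{\mc Y}(\eta)$ and the normal vector $\eta-y$ \cite{minty}. A \emph{node} of level $k$ is a triple $(\mc A,\Gamma,\Delta)$, where $\Delta\in\mc D_k$ and $\Gamma$ is one of the $h_k^{-n_0}$ congruent subcubes of $R'\B$. Its children are obtained by refining both $\Gamma$ and $\Delta$. Let $\bar\eta$ be the center of $\Gamma$, let $\bar w$ be the centroid of $\Delta$, and set
\[
\bar y\coloneqq\Pi_{\mc Y}(\bar\eta),\qquad\bar\nu\coloneqq\bar\eta-\bar y,\qquad\bar\omega\coloneqq\col(\bar y,\bar w).
\]
The inner layer returns $\xi$ and $M$ in \eqref{eq:lin} at $\bar\omega$, and a parallelotope $\hat Z$ with
\begin{equation}\label{eq:Zhat}
Z(\Delta)+h_k\B\ \subseteq\ \hat Z\ \subseteq\ 2\cdot4^d\,(Z(\Delta)+h_k\B).
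\end{equation}
The slopes and $\hat Z$ are selected by rules that ignore the common data. Given $\gamma>0$, the node is \emph{retained} if
\begin{align}
\beta-G(\bar\omega)&\in\gamma h_k\,(M\B+h_k\B),\label{eq:T1}\\
\xi+\hat v+\col(\bar\nu,0)&\in\gamma\,\big(M^\top\B+(h_k\B)\times\hat Z\big).\label{eq:T2}
\end{align}
Both tests are linear feasibility problems whose size does not depend on $N$. For $k\ge k_0$, a retained node also defines the convex program
\begin{equation}\label{eq:sub}
\left\{\begin{aligned}
\min_{\omega\in\mc Y\times\cl\Delta}\ &f(\bar\omega)+\xi^\top(\omega-\bar\omega)+\hat v^\top\omega\\
\text{s.t.}\quad&G(\omega)=\beta,\quad\avg(A_i\chi_i(w))\le b,\\
&y-\bar y\in\gamma h_k\B .
\end{aligned}\right.
\end{equation}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Two-layer computation of an SE}\label{alg}
\textbf{Initialization:} the candidates are all nodes of level $0$\\
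\textbf{Iteration} ($k=0,1,\dots$):\\
(\texttt{S1}) Run the inner layer at every candidate\\
(\texttt{S2}) Let $\mc N_k$ be the candidates that satisfy \eqref{eq:T1}--\eqref{eq:T2}\\
(\texttt{S3}) If $k\ge k_0$, solve \eqref{eq:sub} at each node in $\mc N_k$, take a solution $\omega^k$ of least value, and set $\bp^k\coloneqq\bp(\omega^k)$\\
(\texttt{S4}) The new candidates are the children of the nodes in $\mc N_k$
\end{algorithm}

\subsection{Convergence analysis}
We first show that no calm equilibrium is discarded. We then bound the probability that a node is retained by a weight of its cell, and finally bound the sum of the weights.

\begin{lemma}\label{lem:keep}
There is a structural $\gamma$ such that, for $\mc A$, $\omega^*$ and $\eta^*$ as in Lemma~\ref{lem:mult} and every $k$, the set $\mc N_k$ contains a node $(\mc A,\Gamma,\Delta)$ with $\eta^*\in\Gamma$, $w^*\in\Delta$ and $\omega^*-\bar\omega\in\gamma h_k\B$.
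\end{lemma}
\begin{proof}
By induction on $k$, it suffices to check the tests at a node with $\eta^*\in\Gamma$ and $w^*\in\Delta$. Write $h=h_k$. Since $\Pi_{\mc Y}(\eta^*)=y^*$, nonexpansiveness and \eqref{eq:small} give $\|\omega^*-\bar\omega\|=O(h)$ and $\|\nu^*-\bar\nu\|=O(h)$.

The error $\chi_i(w^*)-\chi_i(\bar w)-K_i(w^*-\bar w)$ vanishes for settled followers. It is $O(h)$ for the others, whose fraction is at most $\Lambda h$. Hence $\beta=G(\bar\omega)+M(\omega^*-\bar\omega)+O(h^2)$, which gives \eqref{eq:T1}.

In Lemma~\ref{lem:mult}, choose the slopes of the node for all settled followers. Then $\|\xi^*-\xi\|=O(h)$ and $\|M^*-M\|=O(h)$. A hyperplane through $w^*$ either contains or crosses $\Delta$, so $Z(\{w^*\})\subseteq Z(\Delta)+\Lambda h\B$. Thus \eqref{eq:mult} implies \eqref{eq:T2}.
\end{proof}

\begin{definition}
Let $\psi\ge1$. The common data are \emph{$\psi$-spread} if $\|v\|\le L$ and the blocks $v,u,b_1,\dots,b_m$ are independent random vectors, a block of dimension $j$ having density at most $\psi^j$. We write $\Psi\coloneqq\psi^{n_0+2q+m}$.
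\end{definition}

For example, one may add to arbitrary nominal values independent errors, uniform on intervals of length $1/\psi$.

Call hyperplanes \emph{independent} if their normals are linearly independent. Let $\tau_t(\Delta)$ be the $\pi^t$-measure of the independent $t$-tuples whose members all contain $\Delta$, with $\tau_0\coloneqq1$. The \emph{weight} of $\Delta\in\mc D_k$ is
\[
W_k(\Delta)\coloneqq\textstyle\sum_{t=0}^d\tau_t(\Delta)\,h_k^{d-t}.
\]
The terms with $t\ge1$ account for kinks shared by many followers, at which an equilibrium can lie with positive probability.

\begin{lemma}\label{lem:prob}
Let the common data be $\psi$-spread. Conditionally on the hierarchy, a node $(\mc A,\Gamma,\Delta)$ of level $k$ satisfies \eqref{eq:T1}--\eqref{eq:T2} with probability at most $C\,\Psi\,h_k^{n_0}W_k(\Delta)$.
\end{lemma}
\begin{proof}
Write $h=h_k$. Let $\varsigma_1,\dots,\varsigma_d$ be the singular values of $M$, and set $U\coloneqq MM^\top+h^2I$ and $\Upsilon\coloneqq\sqrt{\det U}$. Test \eqref{eq:T1} restricts only $\beta$, to a set $\mc V_1$. Test \eqref{eq:T2} restricts only $v$, to a set $\mc V_2\subseteq\R^{n_0+q}$. The probability is therefore at most $\Psi\vol(\mc V_1)\vol(\mc V_2)$. Since $M\B+h\B\subseteq C\,U^{1/2}\B$, we have
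\begin{equation}\label{eq:V1}
\vol(\mc V_1)\le C\,h^d\,\Upsilon .
\end{equation}

The right-hand side of \eqref{eq:T2} lies in $C\mc K$, where
\[
\mc K\coloneqq M^\top\B+h\B+\{0\}\times Z(\Delta)\subseteq\R^{n_0+d}.
\]
Up to a factor $C$, the set $\mc K$ lies in the zonotope generated by the right singular vectors of $M$ scaled by $\varsigma_j$, the coordinate vectors scaled by $h$, and the vectors $a_H/N$ that define $Z(\Delta)$. The volume of a zonotope in $\R^{n_0+d}$ is $2^{n_0+d}$ times the sum of the absolute determinants of all sets of $n_0+d$ generators \cite{shephard}. There are at most $(\Lambda N)^t\tau_t(\Delta)$ linearly independent sets of $t$ generators of the last kind. Hadamard's inequality gives
\begin{equation}\label{eq:K}
\begin{aligned}
\vol(\mc K)&\le C\sum_{t=0}^d\ \sum_{\mc J\subseteq\{1,\dots,d\}}\tau_t(\Delta)\,h^{n_0+d-t-|\mc J|}\prod_{j\in\mc J}\varsigma_j\\
&=C\,h^{n_0-d}\,W_k(\Delta)\prod_{j=1}^d(\varsigma_j+h)\\
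&\le C\,h^{n_0-d}\,W_k(\Delta)\,\Upsilon .
\end{aligned}
\end{equation}

The set $\mc V_2$ is only a section, because $\hat v$ has no $\lambda$-component. Let $M_2$ consist of the last $|\mc A|$ rows of $M$. Its last $|\mc A|$ columns equal $-S$, with $S\coloneqq\avg(A_i^{\mc A}P_i(A_i^{\mc A})^\top)$. The linear map
\[
(v,r)\mapsto\col(v,-hr)+M_2^\top r
\]
is block triangular, has absolute determinant $|\det(S+hI)|$, and sends $\mc V_2\times\B$ into a translate of $C\mc K$. Hence
\begin{equation}\label{eq:V2}
\vol(\mc V_2)\,|\det(S+hI)|\le C\vol(\mc K).
\end{equation}

It remains to compare the two determinants. Let $S_0$ be the symmetric part of $S$. By Jensen's inequality and Lemma~\ref{lem:resp}(i),
\[
\|M_2^\top r\|^2\le\avg\big(\|E_i^\top P_i^\top(A_i^{\mc A})^\top r\|^2\big)\le C\,r^\top S_0r .
\]
As $h\le1$, this gives $M_2M_2^\top+h^2I\preceq C(S_0+hI)$. The determinant of a positive definite matrix is at most the product of those of its diagonal blocks, and it does not decrease when a skew-symmetric matrix is added \cite[\S7.8]{horn}. Since $\|M\|=O(1)$, we obtain
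\begin{align*}
\Upsilon^2&\le C\det(M_2M_2^\top+h^2I)\\
&\le C\det(S_0+hI)\le C\det(S+hI).
\end{align*}
Together with \eqref{eq:V1}--\eqref{eq:V2}, this yields $\vol(\mc V_1)\vol(\mc V_2)\le C\,h^{n_0}W_k(\Delta)$.
\end{proof}

The next proof follows \cite{chazelle} in charging the leading term to the intersection points inside a cell.

\begin{lemma}\label{lem:cut}
There are $\rho$ and $s$, depending only on $q+m$, such that each trial succeeds with probability at least $1/2$, each cell has $O(1)$ children, and $\E\sum_{\Delta\in\mc D_k}W_k(\Delta)\le C$ for all $k$.
\end{lemma}
\begin{proof}
In this proof, $c$ denotes constants that depend only on $q+m$, and not on $\rho$. Fix $\Delta\in\mc D_k$ and write $h=h_k$.

\emph{Step 1: success of a trial.} A hyperplane crosses a cell if and only if it strictly separates two of its vertices. The sets $\cross(\Delta')$, with $\Delta'$ ranging over all cells of $\R^d$, thus form a family of VC dimension at most $c$. By the $\varepsilon$-net theorem \cite{haussler}, with probability at least $1/2$, a sample of $s\coloneqq\lceil c\rho\log\rho\rceil$ independent draws hits every member of the family that has probability larger than $1/\rho$. For a child $\Delta'$ we have $\cross(\Delta')\subseteq\cross(\Delta)$, so $\cross(\Delta')$ has probability $\pi(\cross(\Delta'))/h$ under one draw. No drawn hyperplane crosses a child. Hence the trial succeeds on this event.

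\emph{Step 2: children inside a flat.} Let $\mc F$ be an affine subspace of dimension $j$ that meets $\Delta$, and let $\mathsf n(\mc F)$ be the number of children contained in $\mc F$. Let $\mathsf x(\mc F)$ be the number of ordered $j$-tuples of distinct draws whose hyperplanes intersect $\mc F$ in a single point, lying in $\Delta$. We claim that
\begin{equation}\label{eq:flags}
\mathsf n(\mc F)\le c\,\mathsf x(\mc F)+c\,s^{j-1},
\end{equation}
where the last term is absent if $j=0$. In that case $\mathsf n(\mc F)\le1=\mathsf x(\mc F)$, so let $j\ge1$.

The nonempty intersections of the faces with $\mc F$ subdivide the polytope $\mc F\cap\cl\Delta$, of dimension $j'\le j$. If a child lies in $\mc F$, so do the centroids of its chain of faces. Intersecting that chain with $\mc F$ gives a chain of this subdivision, and distinct children give distinct chains. Every chain extends to a flag $\Sigma_0,\dots,\Sigma_{j'}$, with $\dim\Sigma_l=l$, and a flag has at most $2^{d+1}$ subchains. It thus suffices to count flags.

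For $l=1,\dots,j'$, choose a drawn hyperplane or a facet hyperplane $H_l$ of $\Delta$ with $\mathrm{aff}\,\Sigma_{l-1}=H_l\cap\mathrm{aff}\,\Sigma_l$. The tuple $(H_1,\dots,H_{j'})$ determines all the affine hulls. Given $\Sigma_{l-1}$, there are then at most two choices of $\Sigma_l$, so a tuple describes at most $2^d$ flags. If $j'<j$, there are at most $cs^{j-1}$ tuples. Let $j'=j$. If $\Sigma_0$ lies on a facet hyperplane of $\Delta$, that hyperplane can serve as $H_l$ for the least $l$ such that it does not contain $\Sigma_l$. At most $cs^{j-1}$ tuples include a facet hyperplane. Every other flag has $\Sigma_0\subseteq\Delta$, and its tuple is counted by $\mathsf x(\mc F)$. This proves \eqref{eq:flags}. Taking $\mc F=\R^d$ shows that $\Delta$ has at most $cs^d$ children.

\emph{Step 3: recursion.} Let $\mu_{\mc F}(\Delta)$ be the $\pi^j$-measure of the $j$-tuples that intersect $\mc F$ in a single point, lying in $\Delta$. Set $\mu\coloneqq\mu_{\R^d}$. Conditioning on success at most doubles an expectation, so the accepted trial satisfies
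\begin{equation}\label{eq:Ex}
\E\,\mathsf x(\mc F)\le2(s/h)^j\mu_{\mc F}(\Delta).
\end{equation}
Let $\mc E_t$ be the set of independent $t$-tuples whose intersection $\mc F$, of dimension $j=d-t$, meets $\Delta$. By definition of the weights,
\[
\sum_{\Delta'\text{ child of }\Delta}W_{k+1}(\Delta')=\sum_{t=0}^d(h/\rho)^{d-t}\int_{\mc E_t}\mathsf n(\mc F)\,\mathrm d\pi^t .
\]
Each member of a tuple in $\mc E_t$ contains or crosses $\Delta$. By \eqref{eq:cross},
\[
\pi^t(\mc E_t)\le\textstyle\sum_{l=0}^t\binom tl\tau_l(\Delta)h^{t-l}\le2^dh^{-j}W_k(\Delta).
\]
Moreover, $\int_{\mc E_t}\mu_{\mc F}(\Delta)\,\mathrm d\pi^t=\mu(\Delta)$ by Fubini's theorem. In view of \eqref{eq:flags} and \eqref{eq:Ex}, the expected total weight of the children is at most
\[
c\,W_k(\Delta)\textstyle\sum_{j=1}^d s^{j-1}\rho^{-j}+c\,\mu(\Delta)\sum_{j=0}^d(s/\rho)^j .
\]
The first sum is at most $c(\log\rho)^{d-1}/\rho$. We fix $\rho$ so large that the first term is at most $W_k(\Delta)/2$, for every $d\le q+m$. The cells of $\mc D_k$ are disjoint, so $\sum_{\Delta\in\mc D_k}\mu(\Delta)\le1$. The expected total weights $\bar W_k$ therefore satisfy $\bar W_{k+1}\le\bar W_k/2+C$, with $\bar W_0\le C$.
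\end{proof}

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg} with $\gamma$, $\rho$ and $s$ as in Lemmas~\ref{lem:keep} and~\ref{lem:cut}.
\begin{itemize}
\item[(i)] If some SE $\bp^*$ is $R$-calm, then for all $k\ge k_0$,
\[
y^k\in\mc Y_0,\quad\bx^k\in\mc S(y^k),\quad0\le J_0(\bp^k)-J_0^*\le C\,4^{-k}.
\]
\item[(ii)] For every $(u,b)$ and almost every $v$ for which the hypothesis of (i) holds, there is an instance-dependent $c$ such that $\|\bp^k-\bp^*\|\le c\,2^{-k}$ for all $k\ge k_0$.
\item[(iii)] If the common data are $\psi$-spread, then $\E|\mc N_k|\le C\,\Psi$ for all $k$. The expected number of $R$-calm $\ell$-SE is also at most $C\,\Psi$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $k\ge k_0$, every $\chi_i$ is affine on $\cl\Delta$. Feasible points of \eqref{eq:sub} satisfy \eqref{eq:feas}, and they lie within $O(h_k)$ of $\bar\omega$. By the Lipschitz continuity of $\nabla f_i$, the objective of \eqref{eq:sub} differs there from $J_0(\bp(\omega))$ by $O(h_k^2)$. By Lemma~\ref{lem:keep}, $\omega^*$ is feasible at some node of $\mc N_k$. Thus $\omega^k$ exists and $J_0(\bp^k)\le J_0^*+Ch_k^2$, where $h_k\le2^{-k}$.

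(ii) Let $\mc G_R$ be the compact set of feasible triples that have a multiplier with $\col(y,z,\lambda)\in R\B$. It contains $\bp^*$ and all $\bp^k$, and does not depend on $v$. The function $V(v)\coloneqq\min_{\mc G_R}J_0$ is finite and concave. By Alexandrov's theorem \cite[\S6.4]{evans}, it has a second-order expansion at almost every $v$. At such a point there are $\zeta$ and $c'>0$ with
\[
V(v+e)\ge V(v)+\zeta^\top e-c'\|e\|^2\quad\text{for all small }e.
\]
Every $\bp\in\mc G_R$ satisfies $J_0(\bp)+e^\top\col(y,z)\ge V(v+e)$. Taking $e=t(\zeta-\col(y,z))$, with a small $t>0$ independent of $\bp$, gives
\[
J_0(\bp)-J_0^*\ge\tfrac t2\|\col(y,z)-\zeta\|^2 .
\]
Hence $\zeta=\col(y^*,z^*)$, and (i) gives the rate for $(y^k,z^k)$. Adding the variational inequalities of $\bx^k$ and $\bx^*$ yields
\begin{equation}\label{eq:xz}
\avg(\|x_i^k-x_i^*\|^2)\le L^4\|z^k-z^*\|^2,
\end{equation}
which gives the rate for $\bx^k$.

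(iii) Sum the bound of Lemma~\ref{lem:prob} over the $2^m$ sets $\mc A$, the $h_k^{-n_0}$ cubes and the cells of $\mc D_k$, and apply Lemma~\ref{lem:cut}. This bounds $\E|\mc N_k|$. Next, \eqref{eq:xz} holds for any two feasible triples, so distinct $\ell$-SE have distinct pairs $(y,z)$. By Lemma~\ref{lem:keep}, any finite number of distinct $R$-calm $\ell$-SE occupy distinct nodes of $\mc N_k$ for all large $k$. Their total number is thus at most $\liminf_k|\mc N_k|$, and Fatou's lemma concludes the proof.
\end{proof}

\begin{remark}
Part (i) holds for every outcome of the draws and needs no random data. By Lemma~\ref{lem:calm}, it applies for large $R$ to every game of \cite{fabiani} that has an SE and a polyhedral $\mc Y_0$. If $R$ is too small, optimality may be lost, but any iterate produced is still feasible. For the exceptional instances without a calm SE, one can omit \eqref{eq:T2} and take $\eta^*=y^*$ in Lemma~\ref{lem:keep}. Then (i) holds as soon as $\col(y^*,z^*,\lambda^*)\in R\B$, but we no longer bound $|\mc N_k|$.
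\end{remark}

\subsection{An averaging scheme for the inner layer}
In (\texttt{S1}), a coordinator broadcasts $\Delta$, the leader broadcasts $\bar y$, and each follower evaluates $\chi_i(\bar w)$, a slope, $f_i$ and $\nabla f_i$. All data in \eqref{eq:T1}--\eqref{eq:sub}, except $\hat Z$, follow by averaging. In (\texttt{S4}), the values $\pi(\cross(\cdot))$ are obtained from averages of local counts. A crossing hyperplane of the followers can be drawn by attaching random keys to these hyperplanes and reporting the one with the least key.

For $\hat Z$ we use a construction of Betke and Henk \cite{betke}. Let $\mc Z=-\mc Z\subset\R^d$ be a convex body. For $j=1,\dots,d$, choose $e_j\ne0$ orthogonal to $\zeta_1,\dots,\zeta_{j-1}$, and a maximizer $\zeta_j$ of $e_j^\top\zeta$ over $\mc Z$. Define
\[
\para(\mc Z)\coloneqq\{\zeta\mid|e_j^\top\zeta|\le e_j^\top\zeta_j,\ j=1,\dots,d\}.
\]

\begin{proposition}\label{prop:inner}
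We have $\mc Z\subseteq\para(\mc Z)\subseteq2^d\mc Z$. At each node, (\texttt{S1}) and (\texttt{S4}) take $O(1)$ rounds in expectation. In each round, a follower performs $O(1)$ operations and evaluations, and sends $O(1)$ numbers.
\end{proposition}
\begin{proof}
The first inclusion follows from symmetry. Since $e_j^\top\zeta_j>0$, the $\zeta_j$ form a basis. If $\zeta=\sum_l\alpha_l\zeta_l\in\para(\mc Z)$, then $e_j^\top\zeta=\sum_{l\ge j}\alpha_le_j^\top\zeta_l$ gives $|\alpha_j|\le1+\sum_{l>j}|\alpha_l|$. Hence $\sum_l|\alpha_l|<2^d$, which is the second inclusion. Thus $\hat Z=\para(Z(\Delta)+h_k\B)$ satisfies \eqref{eq:Zhat}. A linear function is maximized over $Z(\Delta)$ by averaging the followers' own maximizers, so $\hat Z$ takes $d$ rounds. By Lemma~\ref{lem:cut}, a refinement takes at most two trials in expectation.
\end{proof}

For $\psi$-spread data, each follower therefore performs $O(\Psi)$ expected operations per iteration, whatever $N$ and $k$. The only individual data sent to the coordinator are the drawn hyperplanes. No hyperplane of a follower is drawn from level $k_0$ on, so their expected number over the whole run is $O(\Psi k_0)$. For a quadratic leader, settled followers need not be consulted at all.

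\begin{theorem}\label{th:exact}
Let the $f_i$ be quadratic, possibly nonconvex, and let $\mc Y_0$ be defined by a fixed number of linear inequalities. Stop Algorithm~\ref{alg} at $k=k_0$, using the exact cost $f(\omega)+\hat v^\top\omega$ in \eqref{eq:sub}. If some SE is $R$-calm, then $\bp^{k_0}$ is an SE. For $\psi$-spread data, the run can be implemented with $O(\Psi N)$ expected arithmetic operations, comparisons and random draws in total. Here the constant also depends on the number of inequalities of $\mc Y_0$.
\end{theorem}
\begin{proof}
As in Theorem~\ref{th:main}(i), all feasible points of \eqref{eq:sub} give feasible triples, and $\omega^*$ is among them. Hence $\bp^{k_0}$ is an SE.

Consider a node of level $k\ge1$, and let $\Delta_0\supseteq\dots\supseteq\Delta_k$ be the cells of its ancestors and its own. Let a follower keep its slope once it is settled. Its contributions to $G$, $\avg(A_i\chi_i)$ and $f$ are from then on fixed polynomials of degree at most two, whose derivatives are its contributions to $M$ and $\xi$. The coordinator stores their sums and the list of the other followers. Thus only the followers not settled on $\Delta_{k-1}$ are consulted, and by \eqref{eq:small} there are at most $\Lambda Nh_{k-1}$ of them.

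To obtain $\hat Z$, write $Z(\Delta_k)=\sum_{l=0}^kZ_l$, where $Z_0=Z(\Delta_0)$ and $Z_l$ is generated by the hyperplanes that contain $\Delta_l$ but not $\Delta_{l-1}$. These cross $\Delta_{l-1}$, so they belong to followers consulted at level $l$. At that level we store $\para(Z_l+\epsilon\B)$, with $\epsilon\coloneqq h_{k_0}/(k_0+1)$. By Proposition~\ref{prop:inner},
\[
\hat Z\coloneqq\para\big(h_k\B+\textstyle\sum_{l=0}^k\para(Z_l+\epsilon\B)\big)
\]
satisfies \eqref{eq:Zhat}, and it takes $O(k+1)$ further operations.

Testing and refining a node of level $k$ thus costs $O(Nh_k+k+1)$ in expectation, conditionally on the past. By Lemma~\ref{lem:cut} and Theorem~\ref{th:main}(iii), each level has $O(\Psi)$ candidates in expectation. The sum over $k\le k_0$ is $O(\Psi(N+k_0^2))=O(\Psi N)$.

Finally, each problem \eqref{eq:sub} minimizes a quadratic over a polytope with $O(1)$ variables and constraints. A minimizer lying in a face of least dimension is the only stationary point on the affine hull of that face. Enumerating the faces therefore solves the problem in $O(1)$ operations. Computing the sets $\mc H_i$ and the final responses takes $O(N)$ operations.
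\end{proof}

\section{Case study: Charging coordination of plug-in electric vehicles}
\subsection{Constants independent of the fleet size}
Our bounds depend on the game through $R$ and $L$. We first give conditions under which both are uniform in $N$. Step~1 of the proof adapts an argument of Stewart \cite{stewart} for scaled projections.

\begin{proposition}\label{prop:unif}
Suppose that, for some $\kappa\ge1$:
\begin{itemize}
\item[(a)] the bounds that define $L$ hold with $L=\kappa$ on the whole of $\mc Y_0\times\mc X_i$, and $u$, $c_i$ and the points of $\mc Y_0$ and $\mc X_i$ have norm at most $\kappa$;
\item[(b)] $\avg\big(e_i^\top(Q_ie_i+B_i\avg(D_je_j))\big)\ge\avg(\|e_i\|^2)/\kappa$ for all $e_1,\dots,e_N$;
\item[(c)] the set $\Theta(b-\boldsymbol1/\kappa)$ is nonempty;
\item[(d)] the pairs $(F_i,A_i)$ belong to a fixed finite list.
\end{itemize}
Then every $\ell$-SE is $R$-calm, with $R$ depending only on $\kappa$, $n_0$, $q$ and the list.
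\end{proposition}
\begin{proof}
Here $c$ denotes constants with the stated dependence. By (a), $\|\col(y^*,z^*)\|\le c$. Testing the first line of \eqref{eq:kkt} at a point of the set in (c) gives $\|\lambda^*\|_1\le c$.

\emph{Step 1.} Freeze $z$, and let $\bx(b)$ be the unique solution of \eqref{eq:kkt} when $\Theta(b)\ne\emptyset$. We claim that
\begin{equation}\label{eq:l1}
\avg(\|x_i(b')-x_i(b)\|)\le c\,\|b'-b\| .
\end{equation}
The segment from $b$ to $b'$ is covered by finitely many closed intervals, on each of which one complementarity pattern holds. We may thus assume that $b$ and $b'$ share a pattern. Let $\mc A$ be its active coupling constraints, and $T_i$ the kernel of its active rows of $F_i$. The differences $e_i$ of the strategies and $e_\lambda$ of the multipliers satisfy
\[
e_i\in T_i,\quad Q_ie_i+(A_i^{\mc A})^\top e_\lambda\perp T_i,\quad\avg(A_i^{\mc A}e_i)=b'_{\mc A}-b_{\mc A}.
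\]
Group the followers into classes $\theta$ according to $(T_i,A_i)$. By (d), the possible classes form a fixed finite set. Let $X_\theta\coloneqq\frac1N\sum_{i\in\theta}e_i$, and let $r_\theta$ be the projection of $-(A_\theta^{\mc A})^\top e_\lambda$ onto $T_\theta$. For $i\in\theta$, $r_\theta$ is also the projection of $Q_ie_i$. Hence $\|r_\theta\|\le\kappa\|e_i\|$ and $r_\theta^\top e_i\ge\|e_i\|^2/\kappa$. In particular, $r_\theta=0$ forces $e_i=0$, and in all cases
\begin{equation}\label{eq:angle}
\textstyle\frac1N\sum_{i\in\theta}\|e_i\|\le\kappa^2\|X_\theta\|,\qquad r_\theta^\top X_\theta\ge\kappa^{-2}\|r_\theta\|\|X_\theta\| .
\end{equation}
It remains to show that $\sum_\theta\|X_\theta\|\le c\,\|\sum_\theta A_\theta^{\mc A}X_\theta\|$. Otherwise, along a sequence of games with a fixed $\mc A$ and after scaling, we have $X_\theta\to X_\theta^\infty\in T_\theta$ with $\sum_\theta\|X_\theta^\infty\|=1$ and $\sum_\theta A_\theta^{\mc A}X_\theta^\infty=0$. The last equation gives $\sum_\theta r_\theta^\top X_\theta^\infty=0$ at every index of the sequence. By \eqref{eq:angle}, however, every term with $X_\theta^\infty\ne0$ is eventually positive. This contradiction proves \eqref{eq:l1}.

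\emph{Step 2.} Let $\bp'=(y,z',\bx')\in\mc G(u',b')$ and $\epsilon\coloneqq\|(u',b')-(u,b)\|$. Freeze $z=z'$, and set $\bx''\coloneqq\bx(b)$ and $u''\coloneqq z'-D_0y-\avg(D_ix_i'')$. Then $(y,z',\bx'')\in\mc G(u'',b)$, and \eqref{eq:l1} gives $\avg(\|x_i''-x_i'\|)\le c\epsilon$ and $\|u''-u\|\le c\epsilon$. By (b), there is a unique $\bp=(y,z,\bx)\in\mc G(u,b)$ with this $y$, and $\avg(\|x_i-x_i''\|^2)\le\kappa^4\|u-u''\|^2$. Hence $|J_0(\bp)-J_0(\bp')|\le c\epsilon$. If $(\bp',u',b')$ is close to $(\bp^*,u,b)$, then $\bp$ is close to $\bp^*$. Thus $J_0(\bp)\ge J_0(\bp^*)$, and \eqref{eq:calm} follows.
\end{proof}

In the model of \cite[\S IV]{fabiani}, vehicle $i$ chooses a charging profile $x_i$ in a box of $\R^T$, the price $y$ lies in a box, and the mean profile $\sigma\coloneqq\avg(x_i)$ satisfies $\sigma\le b$. We keep the signs used there, and add a common tariff $u$ and a wholesale price $c^{\rm w}$, both zero in \cite{fabiani}:
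\begin{align*}
J_i&=a_i\|x_i\|^2+(c_i+u-y)^\top x_i+\delta\|x_i-\sigma\|^2,\\
J_0&=-y^\top(D^{\rm b}+\sigma)+(c^{\rm w})^\top\sigma .
\end{align*}
Here $a_i,\delta>0$ and $D^{\rm b}$ is the base load. For $N\ge2$, let $\delta'\coloneqq2\delta(1-1/N)\in[\delta,2\delta]$. Up to a constant in $J_0$, \eqref{eq:agg} holds with $n_0=q=m=T$ and
\begin{gather*}
z=u-y-\delta'\sigma,\qquad Q_i=(2a_i+\delta')I,\qquad B_i=A_i=I,\\
f_i=-y^\top x_i,\qquad v=-\col(D^{\rm b}+c^{\rm w}/\delta',\ c^{\rm w}/\delta').
\end{gather*}
The left-hand side of (b) is at least $2\min_ia_i\cdot\avg(\|e_i\|^2)$, and the list in (d) has one element. Suppose that the data are bounded, the $a_i$ are bounded away from zero, and the capacities leave a fixed margin. Then Proposition~\ref{prop:unif} applies uniformly in $N$. If $D^{\rm b}$, $c^{\rm w}$, $u$ and $b$ have independent entries with bounded densities, Theorem~\ref{th:exact} gives the globally optimal price in $O(N)$ expected operations, for every composition of the fleet.

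\subsection{The role of the common data}\label{sec:worst}
Theorem~\ref{th:main}(iii) fails for fixed common data. Let $m=0$, $u=0$, $v=0$, $z=y$, $\mc Y_0=[0,1]^{n_0}$ and $\mc X_i=[0,\infty)$. With $Q_i=1$, the responses are $x_i=\max\{0,-B_iy-c_i\}$. For each coordinate $j$ and each $l=0,\dots,2r-1$, take a follower with response $\max\{0,y_j-l/(2r)\}$. Let $f_i=-x_i$ if $l=0$, and $f_i=2(-1)^{l+1}x_i$ otherwise. Then $N=2rn_0$, and the leader's cost is a sum of $n_0$ sawtooth functions with $r$ minimizers each. Since this cost is $2$-Lipschitz in $u$, the game has $(N/(2n_0))^{n_0}$ SE, all of them $2$-calm.

The difficulty is not specific to our algorithm. With arbitrary $B_i$, $c_i$ and linear $f_i$, the leader's cost is, up to scaling, an arbitrary two-layer ReLU network with $n_0$ inputs and $N$ neurons. Under the exponential time hypothesis, deciding whether such a network takes a positive value requires time $N^{\Omega(n_0)}$ in the bit model \cite{froese}.

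\section{Conclusion}
In aggregative games with coupling constraints, a semi-decentralized method can reach a global Stackelberg equilibrium at a linear rate, through iterates that are exact equilibria of the followers. When the common data are random, its expected effort per follower does not grow with the population, and linear-quadratic games are solved exactly in expected linear time. These results have limits. The method needs an upper bound on $R$, the complexity bounds count arithmetic operations in expectation, and their constants grow at least exponentially with the dimensions. We make no claim of practical efficiency for long charging horizons, and reducing these constants remains open.

\end{document}
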